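\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}
\setlist[enumerate]{nosep,label=\textup{(\roman*)}}
\usepackage{hyperref}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\Id}{\operatorname{Id}}
\newcommand{\qq}{\operatorname{q}}
\newcommand{\scal}[2]{\left\langle #1,#2\right\rangle}
\newcommand{\menge}[2]{\big\{#1~\big|~#2\big\}}
\newcommand{\pj}[1]{\operatorname{P}_{#1}}
\newcommand{\nc}[1]{\operatorname{N}_{#1}}
\newcommand{\Fm}{\mathcal{F}(X)}
\newcommand{\Pm}{\mathcal{P}(X)}
\newcommand{\DD}{\mathcal{D}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\bT}{\mathbf{T}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\bG}{\mathbf{G}}
\newcommand{\ve}{\varepsilon}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
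\newtheorem{example}[theorem]{Example}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\title{The resolvent order and Naimark's theorem:\\
a sharp bound for dilations into chains of projectors}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
By Naimark's theorem, a finite Loewner chain of positive contractions is the
compression of a chain of orthogonal projectors. We ask whether chains of
proximal mappings in the resolvent order arise likewise from chains of
projectors onto convex sets $C_k$. Every chain of length $n$ is a pointwise
limit of tuples $(L^*\pj{C_k}L)_k$ with $L$ linear and $\|L\|^2\leq n$. In
dimension at least two, no smaller constant will do: an explicit chain built
from $n$ planar lenses requires $n$, and so does a typical chain in the sense
of Baire. Positively homogeneous chains have an exact representation with
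constant $n$ by cones in Zarantonello's order, and $n$ remains optimal for them
in dimension at least three. On the real line, the optimal constant is $1$.
\end{abstract}

{\small
\noindent
{\bfseries 2020 Mathematics Subject Classification:}
Primary 47H09, 47A20, 47H05; Secondary 06A06, 52A41, 54E52.

\noindent
{\bfseries Keywords:}
Baire category, convex cone, dilation, Loewner order, Naimark's theorem,
projector, proximal composition, proximal mapping, resolvent order,
Zarantonello's order.
}

\section{Introduction}

Our standing assumption is that
\begin{equation}
X \text{ is a nonzero real Hilbert space.}
\end{equation}
We write $\scal{\cdot}{\cdot}$ for its inner product and put
$\qq:=\tfrac12\|\cdot\|^2$. The set $\Fm$ consists of the \emph{firmly
nonexpansive} mappings $T\colon X\to X$, which are defined by
\begin{equation}
(\forall x\in X)(\forall y\in X)\quad \|Tx-Ty\|^2\leq\scal{x-y}{Tx-Ty}.
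\end{equation}
It contains the set $\Pm$ of \emph{proximal mappings} $(\Id+\partial f)^{-1}$,
where $f$ is convex, lower semicontinuous and proper \cite{Moreau}. By a
\emph{projector} we mean the nearest point mapping $\pj{C}\in\Pm$ of a nonempty
closed convex set $C$.

Bartz, Bauschke and Wang \cite{BBW} defined the \emph{resolvent order} on $\Fm$
by
\begin{equation}
T_1\preceq T_2\;:\Leftrightarrow\;T_2-T_1\in\Fm .
\end{equation}
They proved that it is transitive on $\Pm$, that it reduces to Loewner's order
for linear proximal mappings, and that it reduces to Zarantonello's order
$\pj{C}\pj{D}=\pj{C}$ \cite{Zara} for projectors onto cones.

The first of these two classical orders can be recovered from the second.
Indeed, if $P_1\preceq\cdots\preceq P_n$ are \emph{linear} proximal mappings,
then Naimark's dilation theorem \cite{Naimark} yields a Hilbert space $H$, a
linear isometry $L\colon X\to H$ and closed subspaces $C_k$ of $H$ such that
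\begin{equation}
\label{e:dil}
\pj{C_1}\preceq\cdots\preceq\pj{C_n}
\quad\text{and}\quad
(\forall k)\;\;P_k=L^*\pj{C_k}L .
\end{equation}
This suggests a converse to the unification in \cite{BBW}: the whole resolvent
order on $\Pm$ might be obtained from its restriction to projectors, once
subspaces are replaced by cones or by convex sets.

\emph{Our aim is to show that this converse is false, and to find the exact
factor by which it fails.}

Let $\kappa(P_1,\ldots,P_n)$ be the least bound on $\|L\|^2$ under which
\eqref{e:dil} can be achieved with arbitrary closed convex sets, up to additive
constants and pointwise limits (Definition~\ref{d:kappa}). Naimark's theorem
gives $\kappa\leq1$ for linear chains of any length. For $n\geq2$, we obtain the
following values for the supremum of $\kappa$ over chains
$P_1\preceq\cdots\preceq P_n$ in $\Pm$:
\begin{center}
\begin{tabular}{l|ccc}
 & $\dim X=1$ & $\dim X=2$ & $\dim X\geq3$\\ \hline
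all chains & $1$ & $n$ & $n$\\
positively homogeneous chains & $1$ & in $\left]1,n\right]$ & $n$
\end{tabular}
\end{center}
Each entry $n$ is attained. The bound $n$ comes from dilating each step of the
chain in a separate space, so in the worst case nothing can be saved by
dilating the steps together. When $\dim X\geq2$, this worst case occurs on a
dense $G_\delta$ set of chains, and there is an infinite chain with no dilation
for any bounded $L$.

We know of no earlier treatment of \eqref{e:dil} for nonlinear chains. The
operation $T\mapsto L^*TL$ underlies the resolvent and proximal compositions of
Combettes \cite{Comb}, which include resolvent and proximal averages. Sums of
projectors were analyzed by Zarantonello \cite{Zara} and by Bauschke, Bui and
Wang \cite{BBuiW}. Our lower bound uses a pairwise monotonicity property of the
kind studied in multi-marginal convex analysis \cite{BBW2,BBPW}.

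Section~\ref{s:aux} contains the preliminaries. We define $\kappa$ and prove
$\kappa\leq n$ in Section~\ref{s:kappa}. The obstruction to dilation is isolated
in Section~\ref{s:lift} and applied to the main example in
Section~\ref{s:lens}. Typical chains and positively homogeneous chains are
treated in Sections~\ref{s:typ} and~\ref{s:hom}. Section~\ref{s:line} deals with
the real line. For unexplained notation, such as the normal cone $\nc{C}$, see
\cite{BC}.

\section{Auxiliary results}
\label{s:aux}

\begin{fact}
\label{f:BH}
Every proximal mapping is the gradient of a convex Fr\'echet differentiable
function. For any such function $f\colon X\to\RR$,
\begin{equation}
\nabla f\in\Pm\;\Leftrightarrow\;\nabla f\text{ is nonexpansive}
\;\Leftrightarrow\;\qq-f\text{ is convex.}
\end{equation}
\end{fact}
\begin{proof}
See \cite{Moreau} or \cite[Fact~2.4]{BBW}.
\end{proof}

\begin{fact}
\label{f:order}
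The following hold:
\begin{enumerate}
\item\label{f:orderi}
The difference of two firmly nonexpansive mappings is nonexpansive.
\item\label{f:orderii}
If $P$ and $Q$ lie in $\Pm$, then $P\preceq Q\Leftrightarrow Q-P\in\Pm$.
\item\label{f:orderiii}
If $C$ and $D$ are nonempty closed convex cones, then
$\pj{C}\preceq\pj{D}\Leftrightarrow\pj{C}\pj{D}=\pj{C}$. In this case,
$\pj{D}-\pj{C}$ is the projector onto a cone.
\item\label{f:orderiv}
If a finite sum of projectors onto cones is a projector, then so is the sum of
any subfamily.
\end{enumerate}
\end{fact}
\begin{proof}
\ref{f:orderi}: \cite[Lemma~2.3]{BBW}.
\ref{f:orderii}: \cite[Theorem~3.5]{BBW}.
\ref{f:orderiii}: \cite{Zara} and \cite[Fact~5.1 and Lemma~5.3]{BBW}.
\ref{f:orderiv}: \cite[Theorem~5.7]{BBuiW}.
\end{proof}

The \emph{increments} of a tuple $\bT=(T_1,\ldots,T_n)$ of mappings from $X$ to
$X$ are the mappings $T_i-T_{i-1}$, where $T_0:=0$. A \emph{chain} of length $n$
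is a tuple $\bP$ in $\Pm$ with $P_1\preceq\cdots\preceq P_n$. It is a
\emph{projector chain} if each $P_k$ is a projector, and a \emph{Zarantonello
chain} if each $P_k$ is the projector onto a cone. It is \emph{positively
homogeneous} if $P_k(\lambda x)=\lambda P_kx$ for all $k$, $x$ and $\lambda>0$.

\begin{corollary}
\label{c:pot}
A tuple $\bP$ is a chain if and only if there are convex Fr\'echet
differentiable functions $f_1,\ldots,f_{n+1}$, called \emph{potentials} of
$\bP$, such that
\begin{equation}
f_1+\cdots+f_{n+1}=\qq,\qquad f_i(0)=0,\qquad P_k=\nabla(f_1+\cdots+f_k).
\end{equation}
In this case, each $\nabla f_i$ lies in $\Pm$.
\end{corollary}
\begin{proof}
The increments of a chain lie in $\Pm$ by Fact~\ref{f:order}\ref{f:orderii}.
Integrate them to obtain $f_1,\ldots,f_n$, and apply Fact~\ref{f:BH} to $P_n$ to
obtain $f_{n+1}$. Conversely, if $f$ is the sum of some of the $f_i$, then $f$
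and $\qq-f$ are convex, so $\nabla f\in\Pm$.
\end{proof}

A single proximal mapping can be dilated with one extra dimension. This rests on
the familiar relation between proximal mappings and projectors onto epigraphs;
see, e.g., \cite{FGH}.

\begin{lemma}
\label{l:epi}
Let $Q\in\Pm$, and set $J\colon X\to X\times\RR\colon x\mapsto(x,0)$.
\begin{enumerate}
\item\label{l:epii}
There are nonempty closed convex sets $F_m$ such that $J^*\pj{F_m}J\to Q$
pointwise.
\item\label{l:epiii}
If $Q$ is positively homogeneous, then $Q=J^*\pj{F}J$ for some closed convex
cone $F$.
\end{enumerate}
\end{lemma}
\begin{proof}
Write $Q=(\Id+\partial f)^{-1}$.

\ref{l:epii}: Let $F_m$ be the epigraph of $m+f/m$. Take $x\in X$ and set
$u:=Qx$. Since $x-u\in\partial f(u)$, the vector $(x-u,-m)$ is normal to $F_m$
at $(u,m+f(u)/m)$. Thus $J^*\pj{F_m}(x,f(u)/m)=u$, and so
$\|J^*\pj{F_m}Jx-u\|\leq|f(u)|/m\to0$.

\ref{l:epiii}: As $Q0=0$, we may assume that $f\geq f(0)=0$. For $\lambda>0$,
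the function $\lambda^{-2}f(\lambda\,\cdot)$ vanishes at $0$ and has proximal
mapping $\lambda^{-1}Q(\lambda\,\cdot)=Q$; hence it equals $f$. Therefore
$\sqrt{2f}$ is the gauge of the closed convex set $\{f\leq1/2\}$, and its
epigraph $F$ is a closed convex cone. Minimizing $\qq(x-u)+s^2/2$ over
$(u,s)\in F$ amounts to minimizing $\qq(x-u)+f(u)$, which gives $u=Qx$.
\end{proof}

\section{The dilation constant}
\label{s:kappa}

The next definition allows arbitrary convex sets, constants and limits. This
makes lower bounds stronger, and the constants match the quotient construction
in \cite[Section~9]{BBW}.

\begin{definition}
{\rm\textbf{(dilation constant)}}
\label{d:kappa}
For $\gamma>0$, let $\DD_\gamma$ be the set of all tuples
\begin{equation}
\big(L^*\pj{C_1}L+c_1,\ldots,L^*\pj{C_n}L+c_n\big),
\end{equation}
where $(\pj{C_1},\ldots,\pj{C_n})$ is a projector chain on a real Hilbert space
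$H$, the operator $L\colon X\to H$ is linear with $\|L\|^2\leq\gamma$, and
$c_k\in X$. The \emph{dilation constant} of an $n$-tuple $\bT$ is
\begin{equation}
\kappa(\bT):=\inf\menge{\gamma>0}{\bT\in\overline{\DD_\gamma}},
\end{equation}
the closure being taken in the topology of pointwise convergence.
\end{definition}

\begin{remark}
\label{r:iso}
One may require $L^*L=\gamma\Id$ without changing $\DD_\gamma$: replace $H$ by
$H\times X$, $C_k$ by $C_k\times\{0\}$, and $L$ by
$x\mapsto(Lx,(\gamma\Id-L^*L)^{1/2}x)$.
\end{remark}

\begin{lemma}
\label{l:basic}
The dilation constant has the following properties:
\begin{enumerate}
\item\label{l:lsc}
{\rm\textbf{(semicontinuity)}}
It is lower semicontinuous for pointwise convergence, and it does not change
when constants are added to the mappings.
\item\label{l:sub}
{\rm\textbf{(sublinearity)}}
$\kappa(\bS+\bT)\leq\kappa(\bS)+\kappa(\bT)$, and
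$\kappa(\lambda\bT)=\lambda\kappa(\bT)$ for $\lambda>0$.
\item\label{l:blow}
{\rm\textbf{(compression and rescaling)}}
Let $Y$ be a real Hilbert space, let $M\colon Y\to X$ be linear with
$\|M\|\leq1$, let $a\in X$, and let $r>0$. Set $S_ky:=r^{-1}M^*T_k(a+rMy)$. Then
$\kappa(\bS)\leq\kappa(\bT)$.
\item\label{l:emb}
{\rm\textbf{(embedding)}}
If $M\colon Y\to X$ is a linear isometry and $\bP$ is a chain on $Y$, then
$(MP_kM^*)_k$ is a chain on $X$ with the same dilation constant.
\end{enumerate}
\end{lemma}
\begin{proof}
\ref{l:lsc}: The set
$\{\kappa\leq\gamma\}=\bigcap_{\gamma'>\gamma}\overline{\DD_{\gamma'}}$ is closed
and invariant under adding constants.
\ref{l:sub}: Take products of the spaces and sets, or multiply $L$ by
$\sqrt\lambda$.
\ref{l:blow}: The identity $\pj{(C-b)/r}z=r^{-1}(\pj{C}(b+rz)-b)$ shows that
replacing each $C_k$ by $(C_k-La)/r$ preserves projector chains. Replacing also
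$L$ by $LM$, we see that $\bT\in\DD_\gamma$ implies $\bS\in\DD_\gamma$. Moreover,
$\bT\mapsto\bS$ is continuous.
\ref{l:emb}: The tuple is a chain by Fact~\ref{f:BH}. Apply \ref{l:blow} to $M$
and to $M^*$.
\end{proof}

In particular, $\kappa\leq1$ for every chain that can be built from projector
chains and linear chains by compressions, convex combinations and limits.

\begin{theorem}
{\rm\textbf{(upper bound)}}
\label{t:upper}
Every chain $\bP$ of length $n$ satisfies $\kappa(\bP)\leq n$, and no additive
constants are needed. If $\bP$ is positively homogeneous, then \eqref{e:dil}
holds exactly, with a Zarantonello chain and $L^*L=n\Id$.
\end{theorem}
\begin{proof}
Set $H:=(X\times\RR)^n$ and $Lx:=(Jx,\ldots,Jx)$, so that $L^*L=n\Id$. Given
nonempty closed convex sets $F_1,\ldots,F_n$ in $X\times\RR$, put
$C_k:=F_1\times\cdots\times F_k\times\{0\}^{n-k}$. The increments of
$(\pj{C_k})_k$ are projectors, so this is a projector chain, and
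$L^*\pj{C_k}L=\sum_{i\leq k}J^*\pj{F_i}J$. Choose $F_i$ by applying
Lemma~\ref{l:epi} to the $i$th increment of $\bP$.
\end{proof}

\section{Projector chains and the lifting property}
\label{s:lift}

We now identify what distinguishes projector chains from other chains. For
cones, the next lemma reflects the orthogonality relations in \cite{Zara}. We
need it for all convex sets.

\begin{lemma}
{\rm\textbf{(pairwise monotonicity)}}
\label{l:pair}
The increments $R_i$ of a projector chain $(\pj{C_k})_k$ on $H$ satisfy
\begin{equation}
(\forall i,j)(\forall x,y\in H)\quad\scal{R_ix-R_iy}{R_jx-R_jy}\geq0 .
\end{equation}
\end{lemma}
\begin{proof}
Each $R_i$ is firmly nonexpansive, so
$\sum_{i\leq k}\|R_ix-R_iy\|^2\leq\scal{x-y}{\pj{C_k}x-\pj{C_k}y}$. Hence
\begin{equation}
\label{e:fibre}
\pj{C_k}x=\pj{C_k}y\quad\Rightarrow\quad(\forall i\leq k)\;\;R_ix=R_iy .
\end{equation}
We may assume that $i<j$. Set $D:=C_{j-1}$ and $z:=\pj{C_j}x$. Because
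$\pj{C_j}z=\pj{C_j}x$, we obtain $\pj{D}z=\pj{D}x$ from \eqref{e:fibre}. Thus
$R_jx=z-\pj{D}z\in\nc{D}(\pj{D}x)$. For $t>0$, the point $x_t:=\pj{D}x+tR_jx$
therefore satisfies $\pj{D}x_t=\pj{D}x$, and \eqref{e:fibre} yields
$R_ix_t=R_ix$. Define $y_t$ in the same way. By monotonicity of $R_i$,
\begin{equation}
0\leq\scal{R_ix_t-R_iy_t}{x_t-y_t}
=\scal{R_ix-R_iy}{\pj{D}x-\pj{D}y+t(R_jx-R_jy)}.
\end{equation}
Divide by $t$ and let $t\to+\infty$.
\end{proof}

Pairwise monotonicity need not survive compression, even for linear chains. We
must therefore use it in the larger space, where it does survive limits.

\begin{lemma}
{\rm\textbf{(lifting)}}
\label{l:lift}
Suppose that $\kappa(\bT)\leq\gamma<+\infty$. Let $Q_1,\ldots,Q_n$ be the
increments of $\bT$, and set $Q_{n+1}:=\gamma\Id-T_n$. Then there are a real
Hilbert space $H$ and mappings $B_1,\ldots,B_{n+1}\colon X\to H$, vanishing at
$0$, such that for all $i,j$ and all $x,y\in X$:
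\begin{enumerate}
\item\label{l:lifti}
$L:=B_1+\cdots+B_{n+1}$ is linear, and $L^*L=\gamma\Id$.
\item\label{l:liftii}
$L^*B_ix=Q_ix-Q_i0$.
\item\label{l:liftiii}
$\scal{B_ix-B_iy}{B_jx-B_jy}\geq0$.
\item\label{l:liftiv}
$\|B_ix-B_iy\|^2\leq\scal{Q_ix-Q_iy}{x-y}$. In particular,
$Q_ix=Q_iy\Rightarrow B_ix=B_iy$.
\end{enumerate}
\end{lemma}
\begin{proof}
Suppose first that $\bT\in\DD_\gamma$, with $L^*L=\gamma\Id$
(Remark~\ref{r:iso}). Append $\Id$ to the projector chain, let
$R_1,\ldots,R_{n+1}$ be its increments, and set $B_ix:=R_iLx-R_i0$. Then
\ref{l:lifti} and \ref{l:liftii} hold by construction, and \ref{l:liftiii} is
Lemma~\ref{l:pair}. Taking $y=0$ in \ref{l:liftiii}, we also get
$\|B_ix\|^2\leq\|Lx\|^2=\gamma\|x\|^2$.

In general, there is a net $\bT^\alpha\in\DD_{\gamma_\alpha}$ converging
pointwise to $\bT$, with $\gamma_\alpha\to\gamma$ and
$\gamma_\alpha\leq\gamma+1$. Let $B_i^\alpha$ be the mappings just constructed
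for $\bT^\alpha$. By Tychonoff's theorem, all the numbers
$\langle B_i^\alpha x,B_j^\alpha y\rangle$ converge along a subnet. The limit is
a positive semidefinite kernel on $\{1,\ldots,n+1\}\times X$. It is therefore of
the form $\scal{B_ix}{B_jy}$ for vectors $B_ix$ in some Hilbert space
\cite{Aron}. In the limit we obtain $B_i0=0$, item \ref{l:liftiii}, and
\begin{equation}
\scal{Lx}{Ly}=\gamma\scal{x}{y},\qquad\scal{B_ix}{Ly}=\scal{Q_ix-Q_i0}{y}.
\end{equation}
The first identity implies that $\|L(\lambda x+y)-\lambda Lx-Ly\|^2=0$, and so
gives \ref{l:lifti}. The second is \ref{l:liftii}.

Finally, summing \ref{l:liftiii} over $j\neq i$ gives
$\|B_ix-B_iy\|^2\leq\scal{B_ix-B_iy}{L(x-y)}$. In view of \ref{l:liftii}, this
is \ref{l:liftiv}.
\end{proof}

\begin{theorem}
{\rm\textbf{(crossing criterion)}}
\label{t:cross}
Let $\bP$ be a chain whose increments are projectors
$\pj{E_1},\ldots,\pj{E_n}$, and let $a_i,b_i\in E_i$. Suppose that for every
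ordered pair $i\neq j$ there is $p_{ij}\in X$ with
\begin{equation}
\label{e:cross}
\pj{E_i}p_{ij}=a_i\quad\text{and}\quad\pj{E_j}p_{ij}=b_j .
\end{equation}
Then
\begin{equation}
\Big\|\sum_{i=1}^n(a_i-b_i)\Big\|^2\leq\kappa(\bP)\sum_{i=1}^n\|a_i-b_i\|^2 .
\end{equation}
\end{theorem}
\begin{proof}
Apply Lemma~\ref{l:lift} with $\gamma=\kappa(\bP)$, and set
$v_i:=B_ia_i-B_ib_i$. By items \ref{l:liftii} and \ref{l:liftiv} of that lemma,
$L^*v_i=a_i-b_i$ and $\|v_i\|\leq\|a_i-b_i\|$. For $i\neq j$, item
\ref{l:liftiv} and \eqref{e:cross} give
\begin{equation}
B_ip_{ij}-B_ip_{ji}=v_i\quad\text{and}\quad B_jp_{ij}-B_jp_{ji}=-v_j .
\end{equation}
Hence $\scal{v_i}{v_j}\leq0$ by \ref{l:liftiii}. Consequently,
\begin{equation*}
\Big\|\sum_i(a_i-b_i)\Big\|^2\leq\gamma\Big\|\sum_iv_i\Big\|^2
\leq\gamma\sum_i\|v_i\|^2\leq\gamma\sum_i\|a_i-b_i\|^2 .\qedhere
\end{equation*}
\end{proof}

\section{An extremal chain}
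\label{s:lens}

To exploit Theorem~\ref{t:cross}, we need sets whose normal rays cross while
being almost parallel, and whose projectors nevertheless have a nonexpansive
sum. A row of lenses has both properties. In $\RR^2$, let $D_i^{\pm}$ be the
closed disc with radius $\sqrt2$ and center $c_i^{\pm}:=(6i,\mp1)$, and set
\begin{equation}
\label{e:lens}
E_i:=D_i^+\cap D_i^-,\qquad P_k:=\pj{E_1}+\cdots+\pj{E_k}\qquad(i,k\geq1).
\end{equation}

\begin{lemma}
\label{l:lens}
The mappings \eqref{e:lens} are proximal, and $P_1\preceq P_2\preceq\cdots$.
\end{lemma}
\begin{proof}
The increments are projectors. By Fact~\ref{f:BH}, it thus suffices to show that
$P_k$ is nonexpansive. The lens $E_i$ has tips $(6i\pm1,0)$, with normal cones
$\menge{(s,t)}{\pm s\geq|t|}$. Hence $\pj{E_i}$ is locally constant outside
\begin{equation}
W_i:=\menge{(s,t)}{|s-6i|\leq1+|t|},
\end{equation}
and it agrees with $\pj{D_i^\pm}$ on $W_i\cap\{\pm t\geq0\}$. Off the boundary
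circle, the derivative of $\pj{D_i^\pm}$ at $x$ has norm
$\min\{1,\sqrt2/\|x-c_i^\pm\|\}$. So, for almost every $x=(s,t)$,
\begin{equation}
\label{e:der}
\|P_k'(x)\|\leq m\min\Big\{1,\frac{\sqrt2}{1+|t|}\Big\},
\end{equation}
where $m$ is the number of sets $W_i$ containing $x$. If $m\leq1$, this is at
most $1$. If $m\geq2$, then $6(m-1)\leq2(1+|t|)$, and the right side of
\eqref{e:der} is at most $\sqrt2\,m/(3(m-1))\leq2\sqrt2/3<1$. Since $P_k$ is
Lipschitz continuous, it is nonexpansive.
\end{proof}

\begin{theorem}
{\rm\textbf{(the upper bound is attained)}}
\label{t:main}
Suppose that $\dim X\geq2$. Then there is a sequence
$P_1\preceq P_2\preceq\cdots$ in $\Pm$ such that
\begin{equation}
(\forall n\geq1)\quad\kappa(P_1,\ldots,P_n)=n .
\end{equation}
\end{theorem}
\begin{proof}
By Lemma~\ref{l:basic}\ref{l:emb}, we may assume that $X=\RR^2$. We use the
sequence \eqref{e:lens}. Fix $n$, let $t>6n$, and set $z:=(0,t)$. On a
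neighborhood $V$ of $z$, we have
\begin{equation}
\label{e:radial}
(\forall i\leq n)\quad\pj{E_i}x=c_i^++\sqrt2\,\frac{x-c_i^+}{\|x-c_i^+\|}.
\end{equation}
Write $e(\theta):=(\cos\theta,\sin\theta)$, and let $e(\theta_i)$ be the
direction of $z-c_i^+=(-6i,t+1)$. No two of these directions are parallel. Hence,
for small $\delta>0$ and all $i\neq j$, the rays
$c_i^++\RR_+e(\theta_i+\delta)$ and $c_j^++\RR_+e(\theta_j-\delta)$ meet at a
point $p_{ij}\in V$. By \eqref{e:radial}, condition \eqref{e:cross} holds for
the points
\begin{equation}
a_i:=c_i^++\sqrt2\,e(\theta_i+\delta)\in E_i,\qquad
b_i:=c_i^++\sqrt2\,e(\theta_i-\delta)\in E_i .
\end{equation}
As $a_i-b_i=2\sqrt2\sin(\delta)\,e(\theta_i+\pi/2)$, Theorem~\ref{t:cross} yields
\begin{equation}
\kappa(P_1,\ldots,P_n)\geq\frac1n\Big\|\sum_{i=1}^ne(\theta_i)\Big\|^2 .
\end{equation}
When $t\to+\infty$, each $e(\theta_i)$ tends to $(0,1)$, so the right side tends
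to $n$. The reverse inequality is Theorem~\ref{t:upper}.
\end{proof}

\begin{corollary}
{\rm\textbf{(an infinite chain without dilation)}}
For the sequence in Theorem~\ref{t:main}, there are no bounded linear operator
$L$ and projectors $\pj{C_1}\preceq\pj{C_2}\preceq\cdots$ such that every
$P_k-L^*\pj{C_k}L$ is constant.
\end{corollary}
\begin{proof}
Otherwise $\|L\|^2\geq n$ for all $n$.
\end{proof}

\section{Typical chains}
\label{s:typ}

In this section, $\dim X\geq2$ and $n$ is fixed. Subtracting constants from the
chain in Theorem~\ref{t:main}, we obtain a chain $\bG$, with potentials
$g_1,\ldots,g_{n+1}$, such that
\begin{equation}
\kappa(\bG)=n\quad\text{and}\quad(\forall k)\;\;G_k0=0 .
\end{equation}
A standard logarithmic cutoff lets us insert a small copy of $\bG$ into another
chain.

\begin{lemma}
{\rm\textbf{(insertion)}}
\label{l:ins}
Let $f_1,\ldots,f_{n+1}$ be the potentials of a chain that vanishes at $0$, and
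let $\ve\in\left]0,1\right[$. Then there are $r\in\left]0,\ve^2\right[$ and
functions $\varphi_1,\ldots,\varphi_{n+1}$ with Lipschitz continuous gradients
such that:
\begin{enumerate}
\item\label{l:insi}
$\varphi_1+\cdots+\varphi_{n+1}=0$, and $\varphi_i(x)=0$ whenever
$\|x\|\geq\ve$.
\item\label{l:insii}
$|\varphi_i|\leq\ve^2$ and $\|\nabla\varphi_i\|\leq2\ve$.
\item\label{l:insiii}
$f_i+\varphi_i+\ve\qq$ is convex.
\item\label{l:insiv}
$(f_i+\varphi_i)(rx)=r^2g_i(x)$ whenever $\|x\|\leq1/\ve$.
\end{enumerate}
\end{lemma}
\begin{proof}
Fix a smooth function $\chi\colon\RR\to[0,1]$ that equals $1$ on
$\left]-\infty,-2\right]$ and $0$ on $\left[-1,+\infty\right[$. For
$\sigma\in\left]0,1\right]$, set $\eta(x):=\chi(\sigma\ln\|x\|)$ and
$\eta(0):=1$. Then $\eta$ is smooth, it equals $1$ near $0$, and
\begin{equation}
\label{e:eta}
\|x\|\,\|\nabla\eta(x)\|\leq c\sigma,\qquad
\|x\|^2\|\nabla^2\eta(x)\|\leq c\sigma,
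\end{equation}
where $c$ depends only on $\chi$. Take $\sigma$ so small that
$3c\sigma\leq\ve$ and $\eta(x)=0$ for $\|x\|\geq\ve$. Then take
$r\in\left]0,\ve^2\right[$ so small that $\eta(x)=1$ for $\|x\|\leq r/\ve$. Set
\begin{equation}
\tilde g_i:=r^2g_i(\cdot/r),\qquad h_i:=\tilde g_i-f_i,\qquad
\varphi_i:=\eta h_i .
\end{equation}
Items \ref{l:insi} and \ref{l:insiv} are immediate. By
Fact~\ref{f:order}\ref{f:orderi}, $\nabla h_i$ is nonexpansive. Since $h_i$ and
$\nabla h_i$ vanish at $0$, we get $\|\nabla h_i(x)\|\leq\|x\|$ and
$|h_i|\leq\qq$. Together with \eqref{e:eta}, this gives \ref{l:insii} and the
Lipschitz continuity of $\nabla\varphi_i$. Along any line parametrized with unit
speed, we have almost everywhere
\begin{equation}
(f_i+\varphi_i)''=(1-\eta)f_i''+\eta\tilde g_i''+2\eta'h_i'+\eta''h_i
\geq-3c\sigma\geq-\ve .
\end{equation}
This proves \ref{l:insiii}.
\end{proof}

We equip the set of chains of length $n$ with the topology of uniform convergence
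on bounded sets. This space is completely metrizable. Indeed, along a Cauchy
sequence, the potentials and their gradients converge uniformly on bounded sets,
so the limit is a chain by Corollary~\ref{c:pot}.

\begin{theorem}
{\rm\textbf{(typical chains are extremal)}}
\label{t:typ}
Suppose that $\dim X\geq2$. Then the chains with $\kappa=n$ form a dense
$G_\delta$ subset of the space of chains of length $n$.
\end{theorem}
\begin{proof}
Each set $\{\kappa>n-1/m\}$ is open by Lemma~\ref{l:basic}\ref{l:lsc}. In view of
Baire's theorem and Theorem~\ref{t:upper}, it suffices to show that these sets
are dense. Let $\bP$ be a chain. Since constants do not affect $\kappa$, we may
assume that $\bP$ vanishes at $0$. Apply Lemma~\ref{l:ins} to its potentials
$f_i$. The functions
\begin{equation}
\frac{f_i+\varphi_i+\ve\qq}{1+(n+1)\ve}
\end{equation}
are the potentials of a chain $\bP^\ve$, and $\bP^\ve\to\bP$ as $\ve\to0^+$ by
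Lemma~\ref{l:ins}\ref{l:insii}. For $\|x\|<1/\ve$,
Lemma~\ref{l:ins}\ref{l:insiv} gives
\begin{equation}
r^{-1}P_k^\ve(rx)=\frac{G_kx+k\ve x}{1+(n+1)\ve}.
\end{equation}
These rescaled chains thus converge pointwise to $\bG$. By
Lemma~\ref{l:basic}\ref{l:lsc} and \ref{l:blow},
$\liminf_{\ve\to0^+}\kappa(\bP^\ve)\geq\kappa(\bG)=n$.
\end{proof}

\section{Positively homogeneous chains}
\label{s:hom}

The orders of Loewner and Zarantonello both concern positively homogeneous
mappings, so one might hope for a better constant in that class. From dimension
three on, there is none.

\begin{theorem}
{\rm\textbf{(an extremal homogeneous chain)}}
\label{t:hom}
Suppose that $\dim X\geq3$, and let $n\geq1$. Then there is a positively
homogeneous chain $\bP$ of length $n$ with $\kappa(\bP)=n$.
\end{theorem}
\begin{proof}
By Lemma~\ref{l:basic}\ref{l:emb}, we may assume that $X=\RR^2\times\RR$. Apply
Lemma~\ref{l:ins} in $\RR^2$ with $f_i=\qq/(n+1)$. Set
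$\Phi_i(y,t):=t^2\varphi_i(y/t)$ if $t>0$, and $\Phi_i(y,t):=0$ otherwise. The
functions $\Phi_i$ sum to $0$, are positively homogeneous of degree two, and
vanish outside the cone $\Gamma_\ve:=\menge{(y,t)}{\|y\|\leq\ve t}$. For $t>0$ and
$z:=y/t$,
\begin{equation}
\nabla\Phi_i(y,t)
=t\big(\nabla\varphi_i(z),\,2\varphi_i(z)-\scal{\nabla\varphi_i(z)}{z}\big).
\end{equation}
Hence $\nabla\Phi_i$ is Lipschitz continuous on $X$, and
$\|\nabla\Phi_i(x)\|\leq6\ve\|x\|$. At almost every point of $\Gamma_\ve$, the
second derivative of $\Phi_i$ in a unit direction $(v,s)$ equals
\begin{equation}
\label{e:persp}
\scal{w}{\nabla^2\varphi_i(z)w}+2s\scal{\nabla\varphi_i(z)}{w}+2s^2\varphi_i(z),
\quad\text{where }w:=v-sz .
\end{equation}
Here $\|w\|\leq1+\ve$. By Lemma~\ref{l:ins}\ref{l:insii} and \ref{l:insiii},
the quantity \eqref{e:persp} is at least
\begin{equation}
-\Big(\frac1{n+1}+\ve\Big)(1+\ve)^2-8\ve-2\ve^2\geq-\frac1{n+1}-16\ve .
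\end{equation}
With $\lambda:=1/(1+16(n+1)\ve)$, the Hessian of $\qq/(n+1)+\lambda\Phi_i$ is
therefore positive semidefinite almost everywhere.

Carry out this construction for $\ve_m:=4^{-m}$, $m\geq2$, and denote the results
by $r_m$, $\lambda_m$ and $\Phi_{i,m}$. Let $U_m$ be the rotation by the angle
$2^{-m}$ about the first coordinate axis. The cones $U_m\Gamma_{\ve_m}$ have
half-aperture less than $4^{-m}$, so any two of them meet only at $0$. Set
\begin{equation}
F_i:=\frac{\qq}{n+1}+\sum_{m\geq2}\lambda_m\,\Phi_{i,m}\circ U_m^* .
\end{equation}
Truncating the series gives convex functions, because they have Lipschitz
continuous gradients and positive semidefinite Hessians almost everywhere. The
series and its gradient converge uniformly on bounded sets. Thus
$F_1,\ldots,F_{n+1}$ are the potentials of a positively homogeneous chain $\bP$.

Put $a_m:=U_m(0,1)$ and $M_my:=U_m(y,0)$. If $\|y\|<1/\ve_m$, then
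$a_m+r_mM_my$ lies in the interior of $U_m\Gamma_{\ve_m}$, and
Lemma~\ref{l:ins}\ref{l:insiv} gives
\begin{equation}
r_m^{-1}M_m^*P_k(a_m+r_mM_my)=\lambda_mG_ky+\frac{k(1-\lambda_m)}{n+1}\,y .
\end{equation}
The right side tends to $G_ky$. Hence $\kappa(\bP)\geq\kappa(\bG)=n$ by
Lemma~\ref{l:basic}\ref{l:lsc} and \ref{l:blow}, and equality follows from
Theorem~\ref{t:upper}.
\end{proof}

\begin{corollary}
{\rm\textbf{(sharp Naimark theorem for cones)}}
Suppose that $\dim X\geq3$, and let $\lambda>0$. Then the following are
equivalent:
\begin{enumerate}
\item
For every positively homogeneous chain $\bP$ of length $n$, there are a linear
isometry $L$ and a Zarantonello chain $(\pj{C_k})_k$ with
$\lambda P_k=L^*\pj{C_k}L$ for all $k$.
\item
$\lambda\leq1/n$.
\end{enumerate}
\end{corollary}
\begin{proof}
``(i)$\Rightarrow$(ii)'': Combine Theorem~\ref{t:hom} with
Lemma~\ref{l:basic}\ref{l:sub}.
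``(ii)$\Rightarrow$(i)'': Multiply the operator from Theorem~\ref{t:upper} by
$\sqrt\lambda$, and use Remark~\ref{r:iso} with $\gamma=1$.
\end{proof}

For homogeneous chains in the plane, a different argument excludes the constant
$1$. One cannot follow a lifting consistently once around the origin.

\begin{example}
{\rm\textbf{(failure for two homogeneous mappings in the plane)}}
\label{ex:plane}
Let $X=\RR^2$. For $k\in\mathbb{Z}$, set
\begin{equation}
w_k:=\big(\cos\tfrac{k\pi}{6},\sin\tfrac{k\pi}{6}\big),\qquad
S_k:=\RR_+w_k+\RR_+w_{k+1},\qquad
A_kx:=\tfrac25\scal{w_k}{x}w_k .
\end{equation}
Define $Q_1,Q_2,Q_3$, with subscripts read modulo $3$, by
\begin{equation}
\label{e:sectors}
Q_k=A_k,\quad Q_{k+1}=A_{k+1},\quad Q_{k+2}=\Id-A_k-A_{k+1}\qquad\text{on }S_k .
\end{equation}
Then $\bP:=(Q_1,Q_1+Q_2)$ is a positively homogeneous chain, and
$\kappa(\bP)>1$.
\end{example}
\begin{proof}
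Set $c:=\sqrt3/2$. Since $w_{k-1}+w_{k+1}=2cw_k$, we have
$(A_{k-1}+A_k+A_{k+1})w_k=\frac25(1+2c^2)w_k=w_k$. Hence the formulas
\eqref{e:sectors} agree on $S_{k-1}\cap S_k$. Each $Q_i$ is thus continuous and
piecewise linear with symmetric positive semidefinite pieces. It is therefore
the gradient of the convex function $x\mapsto\frac12\scal{x}{Q_ix}$. As
$Q_1+Q_2+Q_3=\Id$, Corollary~\ref{c:pot} shows that $\bP$ is a chain.

Suppose that $\kappa(\bP)\leq1$, and apply Lemma~\ref{l:lift} with $\gamma=1$.
Set $Z_i:=B_i-LQ_i$, again with subscripts modulo $3$. Then $Z_1+Z_2+Z_3=0$ and
$\|Z_ix\|\leq2\|x\|$; moreover, $Q_ix=Q_iy$ implies $Z_ix=Z_iy$. For $\rho>0$,
put $\zeta_k(\rho):=Z_k(\rho w_k)/\rho$. These functions are bounded, and
$\zeta_{k+12}=\zeta_k$. If $x\in S_{k-1}\cup S_k$ is nonzero and
$\rho:=\scal{w_k}{x}$, then $Q_kx=Q_k(\rho w_k)$, and so
\begin{equation}
\label{e:zeta}
Z_kx=\rho\,\zeta_k(\rho).
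\end{equation}
Evaluating $Z_{k-1}+Z_k+Z_{k+1}=0$ at $\rho w_k$ now gives
\begin{equation}
\zeta_k(\rho)=-c\big(\zeta_{k-1}(c\rho)+\zeta_{k+1}(c\rho)\big).
\end{equation}
Let $(\alpha_k)$ be a real eigenvector of the adjacency matrix of the $12$-cycle,
with eigenvalue $\mu\in\{0,\pm1,\pm\sqrt3,\pm2\}$. The bounded function
$\psi:=\|\sum_{k=1}^{12}\alpha_k\zeta_k\|$ satisfies
$\psi(\rho)=c|\mu|\psi(c\rho)$. Since $c|\mu|\neq1$, taking suprema shows that
$\psi=0$. The eigenvectors span $\RR^{12}$, so every $\zeta_k$ vanishes. By
\eqref{e:zeta}, $B_1=LA_1$ and $B_2=LA_2$ on $S_1$. But then
\begin{equation}
\scal{B_1w_1-B_1w_2}{B_2w_1-B_2w_2}=-\tfrac4{25}\,c\,(1-c)^2<0,
\end{equation}
which contradicts Lemma~\ref{l:lift}\ref{l:liftiii}.
\end{proof}

\begin{remark}
Repeating the last mapping in Example~\ref{ex:plane} gives a chain with
$\kappa>1$ of any length $n\geq2$. We have not determined the supremum of
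$\kappa$ over positively homogeneous chains in the plane.
\end{remark}

\section{Chains on the real line}
\label{s:line}

Finally, we show that the hypothesis $\dim X\geq2$ in Theorems~\ref{t:main}
and~\ref{t:typ} is needed. On the line, arbitrarily many increments can share one
direction of the larger space. We write $t_+:=\max\{t,0\}$.

\begin{lemma}
\label{l:ramp}
Let $h>0$, and set $\rho_m(t):=(t-(m-1)h)_+-(t-mh)_+$. Let
$I_1\subseteq\cdots\subseteq I_n\subseteq\{1,\ldots,N\}$. Then the tuple
$\big(\sum_{m\in I_k}\rho_m\big)_k$ has dilation constant at most $1$.
\end{lemma}
\begin{proof}
Let $\ve>0$. Equip $H:=\RR^{N+2}$ with the norm given by
$\|y\|^2=\sum_{j=0}^{N+1}\omega_jy_j^2$, where $\omega_0=\cdots=\omega_N=\ve$ and
$\omega_{N+1}=1$. For $0\leq m\leq N$, consider the cone
\begin{equation}
K_m:=\menge{y\in H}{y_0\geq0,\;\;y_j=y_0\text{ for }j\leq m,\;\;
y_j\leq y_0\text{ for }j>m}.
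\end{equation}
The $j$th coordinate of $\pj{K_m}x$ is $u$ if $j\leq m$ and $\min\{x_j,u\}$ if
$j>m$, where $u$ minimizes
\begin{equation}
\label{e:obj}
\sum_{j\leq m}\omega_j(u-x_j)^2+\sum_{j>m}\omega_j(x_j-u)_+^2
\quad\text{over }u\geq0 .
\end{equation}

Let $m\geq1$, $y:=\pj{K_{m-1}}x$ and $z:=\pj{K_m}y$. No coordinate of $y$ exceeds
$y_0$, so the objective \eqref{e:obj} for $y$ is strictly increasing on
$\left[y_0,+\infty\right[$. Thus $0\leq z_0\leq y_0$. It follows that
$y_0=0\Rightarrow z_0=0$ and that $y_j=y_0\Rightarrow z_j=z_0$. In other words,
every constraint of $K_{m-1}$ that is active at $y$ is also active at $z$. Hence
\begin{equation}
x-y\in\nc{K_{m-1}}(y)\subseteq\nc{K_{m-1}}(z)\subseteq\nc{K_m}(z).
\end{equation}
Adding $y-z\in\nc{K_m}(z)$ shows that $z=\pj{K_m}x$. We have proved that
$\pj{K_m}\pj{K_{m-1}}=\pj{K_m}$.

By Fact~\ref{f:order}\ref{f:orderiii}, each $R_m:=\pj{K_{m-1}}-\pj{K_m}$ is the
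projector onto a cone. Since $R_1+\cdots+R_N+\pj{K_N}=\pj{K_0}$,
Fact~\ref{f:order}\ref{f:orderiv} implies that $(\sum_{m\in I_k}R_m)_k$ is a
projector chain on $H$. Its dilation constant is at most $1$.

Now set $Mt:=(0,\ldots,0,t)$ and $a:=(0,-h/\ve,\ldots,-h/\ve,0)$. For $x=a+Mt$,
the objective \eqref{e:obj} is $\ve u^2+m\ve(u+h/\ve)^2+(t-u)_+^2$. Its minimizer
is $u=(t-mh)_+/(1+(m+1)\ve)$, whence
\begin{equation}
M^*\pj{K_m}(a+Mt)=\min\{t,0\}+\frac{(t-mh)_+}{1+(m+1)\ve}.
\end{equation}
Thus $M^*R_m(a+Mt)\to\rho_m(t)$ as $\ve\to0^+$. The conclusion follows from
Lemma~\ref{l:basic}\ref{l:lsc} and \ref{l:blow}.
\end{proof}

\begin{theorem}
{\rm\textbf{(no loss on the line)}}
\label{t:line}
Every chain $\bP$ on $X=\RR$ satisfies $\kappa(\bP)\leq1$, with equality for
$\bP=(\Id,\ldots,\Id)$.
\end{theorem}
\begin{proof}
The increments $Q_1,\ldots,Q_n$ of $\bP$ are nondecreasing, and their sum is
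nonexpansive. Let $\ell\geq1$ be an integer, and set $h:=\ell^{-3}$. Cut
$[-\ell,\ell]$ into $2\ell^2$ blocks of length $1/\ell$, and cut each block into
$\ell^2$ cells of length $h$. In each block $[\alpha,\beta]$, assign
$\lfloor(Q_i\beta-Q_i\alpha)/h\rfloor$ cells to the index $i$. These numbers sum
to at most $\ell^2$, so no cell has to be used twice.

Number the cells from left to right, and let $Q_i^\ell(t)$ be $Q_i(-\ell)$ plus
the sum of $\rho_m(t+\ell)$ over the cells $m$ assigned to $i$. By
Lemmas~\ref{l:ramp} and~\ref{l:basic}, the tuple with increments $Q_i^\ell$ has
dilation constant at most $1$. Rounding causes an error of at most $h$ per block,
and within a block both $Q_i$ and $Q_i^\ell$ increase by at most $1/\ell$. Hence
$|Q_i^\ell-Q_i|\leq2\ell^2h+1/\ell=3/\ell$ on $[-\ell,\ell]$. Letting
$\ell\to+\infty$, we obtain $\kappa(\bP)\leq1$ from
Lemma~\ref{l:basic}\ref{l:lsc}.

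The mappings of a tuple in $\overline{\DD_\gamma}$ are $\gamma$-Lipschitz, which
gives $\kappa(\Id,\ldots,\Id)\geq1$.
\end{proof}

\end{document}
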